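# Strong asymptotics of nonexpansive iterations without oddness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohlenbach obtained a rate of metastability for asymptotically regular orbits of mappings that satisfy Wittmann's oddness condition in a uniformly convex Banach space. We replace asymptotic regularity by any asymptotic linear recurrence with simple unimodular characteristic roots, and prove strong convergence to an exact solution of the recurrence with an explicit rate of metastability. If 1 is not a root, the result holds for all nonexpansive selfmappings of convex sets, with no symmetry assumption. A qualitative version holds for bounded orbits with countable closed sets of frequencies, and its restrictions on the frequencies are sharp. Finally, for averaged selfmappings of a symmetric set that fix 0, strong convergence of the iterates already follows if the function $x\mapsto\lim\|T^nx\|$ is even.

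**Keywords:** Nonexpansive mappings, odd operators, strong convergence, metastability, almost periodicity, peripheral spectrum.

**Mathematics Subject Classification (2020):** 47H09; 47H10; 47A35; 03F10

## 1 Introduction

Let $T$ be a selfmapping of a subset $C$ of a uniformly convex Banach space $X$, and write $x_n:=T^nx$. By a theorem of Baillon, Bruck and Reich [3], if $T$ is odd and nonexpansive, then $x_{n+1}-x_n\to0$ forces $(x_n)$ to converge in norm. Their argument only needs the inequality

$$(W):\quad \forall y,y'\in C\ \ (\|Ty+Ty'\|\le\|y+y'\|),$$

considered by Park [18] and Wittmann [20]. Under (W), Kohlenbach [14, Theorem 2.2] proved a quantitative form of the theorem. He converted a rate of asymptotic regularity into a *rate of metastability*, that is, a bound on an $n$ such that the orbit varies by less than $\varepsilon$ on $[n;n+g(n)]:=\{n,\dots,n+g(n)\}$, where $g:\mathbb N\to\mathbb N$ is arbitrary. He also showed that a rate of convergence cannot be computed from the data.

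Related quantitative work treats strongly nonexpansive mappings [15], ergodic averages under (W) in Hilbert space [19], and the ergodic theorem of Kobayasi and Miyadera for asymptotically isometric orbits [13, 9]. In Hilbert space, Brézis and Browder [5] relaxed oddness to an inequality in two variables. Oddness cannot simply be omitted: Genel and Lindenstrauss [10] found an averaged mapping in $\ell^2$ with a bounded orbit that does not converge strongly. Further counterexamples are given in [12, 4].

We show that the need for symmetry is tied to the root 1 of the polynomial $z-1$ that expresses asymptotic regularity. Let $q(z)=\sum q_kz^k$ be a real polynomial whose roots are simple and form a set $E$ in the unit circle $\mathbb T$. Suppose that

$$\sum_k q_kx_{n+k}\to0$$

and that one of the following holds:

- **(a)** $T$ satisfies (W);
- **(b)** $C$ is convex, $T$ is nonexpansive and $1\notin E$.

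Then $\|x_n-a_n\|\to0$ for an exact solution $(a_n)$ of the recurrence, with an explicit rate of metastability (Theorem 2.5). Case (a) with $q=z-1$ gives Kohlenbach's theorem, with a somewhat larger bound of the same type. In case (b) neither $C$ nor $T$ needs to be symmetric. The reason is that an asymptotic form of (W) then holds automatically along the orbit (Lemma 2.3).

Without a rate, the result extends to bounded orbits and countable closed sets $E$ (Theorem 2.7). This yields a nonlinear counterpart of the countable spectrum theorems of Loomis [16], Arendt and Batty [1], and Lyubich and Vũ [17]. Let $R$ be a linear contraction whose spectrum meets $\mathbb T$ in a countable set not containing 1. For every nonexpansive $U:X\to X$ and $0<\lambda<1$, the mapping $T=(1-\lambda)R+\lambda U$ has a unique fixed point $c$, and for each $x$ there is a $v$ with

$$\|T^nx-c-R^nv\|\to0$$

(Corollary 2.8). For $R=\zeta I$ on a complex space, with $|\zeta|=1$, this says that $\zeta^{-n}(T^nx-c)$ converges strongly whenever $\zeta\ne1$. At $\zeta=1$ strong convergence can fail by [10].

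We also weaken oddness at the frequency 1 itself. Let $T$ be an averaged selfmapping of $C=-C$ with $T0=0$. We prove that all its orbits converge strongly as soon as the real function $x\mapsto\lim\|T^nx\|$ is even. If each function $x\mapsto\|T^nx\|$ is even, we again get a uniform rate of metastability (Theorem 2.11).

The idea of using (W) and uniform convexity to carry information backwards along an orbit comes from [3], and its finitary form from [14]. We also use Bruck's approximate affinity lemma [6, 7] and the classical linear argument for countable spectra. To our knowledge, Lemma 2.3 and the comparison of $T$ with $-T$ in Theorem 2.11 are new.

## 2 Results

Throughout, $X$ is a real uniformly convex Banach space and $C\subseteq X$ is nonempty. We fix $\eta:(0,2]\to(0,1]$ such that $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\varepsilon$ imply $\|u+v\|\le2-2\eta(\varepsilon)$. Put

$$\delta(\varepsilon):=\frac\varepsilon2\,\eta(\varepsilon)\le\frac\varepsilon2 .$$

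Bounds are stated for points of norm at most 1. For a norm bound $b$, apply them to the norm $\|\cdot\|/b$. The first lemma is taken from the argument in [14].

**Lemma 2.1.** *Let $\varepsilon\in(0,2]$ and $\|u\|,\|v\|\le d\le1$. If $\|u+v\|>2d-2\delta(\varepsilon)$, then $\|u-v\|<\varepsilon$.*

**Proof:** If $\|u-v\|\ge\varepsilon$, then $d\ge\varepsilon/2$ and $\|u/d-v/d\|\ge\varepsilon$. Hence $\|u+v\|\le2d-2d\eta(\varepsilon)\le2d-2\delta(\varepsilon)$. □

The next lemma is due to Bruck [6, 7]; see [9] for another explicit version. We include the proof to fix the constants. For $t\in(0,1]$ define

$$\gamma_0(t):=t,\qquad \gamma_{s+1}(t):=\delta\big(\gamma_s(t/2)/3\big),$$

so that $0<\gamma_s(t)\le t$.

**Lemma 2.2.** *Let $C$ be convex and $N:C\to X$ nonexpansive. Suppose that $u_0,\dots,u_s\in C$ have norm at most 1 and that*

$$\|u_k-u_l\|-\|Nu_k-Nu_l\|\le\gamma_s(t)\qquad(k,l\le s).$$

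*Then $\|N(\sum\mu_ku_k)-\sum\mu_kNu_k\|\le t$ for every convex combination.*

**Proof:** First consider two points $u,v\in C$ of norm at most 1, with $D:=\|u-v\|\le\|Nu-Nv\|+\delta(t)$. For $\lambda\in[0,1]$ put $w:=(1-\lambda)u+\lambda v$, $A:=Nw-Nu$ and $B:=Nv-Nw$. Then $\|A\|\le\lambda D$ and $\|B\|\le(1-\lambda)D$. So $(1-\lambda)A$ and $\lambda B$ have norm at most $d:=\lambda(1-\lambda)D\le1$, and

$$\|(1-\lambda)A+\lambda B\|\ge\|A+B\|-\lambda\|A\|-(1-\lambda)\|B\|\ge2d-\delta(t).$$

By Lemma 2.1, $\|Nw-(1-\lambda)Nu-\lambda Nv\|=\|(1-\lambda)A-\lambda B\|<t$.

Now use induction on $s$, the case $s=0$ being trivial. Given $u_0,\dots,u_{s+1}$, we may assume $\lambda:=\mu_{s+1}<1$. Put $t':=\gamma_s(t/2)/3$ and $w_k:=(1-\lambda)u_k+\lambda u_{s+1}$ for $k\le s$. The two-point case gives

$$\|Nw_k-(1-\lambda)Nu_k-\lambda Nu_{s+1}\|\le t'.$$

Hence $\|w_k-w_l\|-\|Nw_k-Nw_l\|\le\delta(t')+2t'\le\gamma_s(t/2)$. Apply the induction hypothesis to the $w_k$ with weights $\mu_k/(1-\lambda)$. The total error is at most $t/2+t'\le t$. □

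**Notation:** For a polynomial $p=\sum p_kz^k$ and a sequence $(x_n)$ we write

$$|p|:=\sum_k|p_k|,\qquad p[x]_n:=\sum_kp_kx_{n+k}.$$

We call $p$ a *probability polynomial* if all $p_k\ge0$ and $p(1)=1$. Given $s\in\mathbb N$, put

$$D_n:=\sum_{k=1}^s\|x_{n+k}-x_n\|.$$

Along an orbit of a nonexpansive mapping, each summand is nonincreasing in $n$.

**Lemma 2.3.** *Let $C$ be convex, $T:C\to C$ nonexpansive, and $(x_n)$ an orbit of $T$ in the unit ball. Let $p$ be a probability polynomial of degree at most $s$ with a coefficient $p_e\ge\kappa>0$, and let $t\in(0,1]$. Suppose that $i,j,m\in\mathbb N$ satisfy*

$$D_l-D_{l+s+m}\le\gamma_s(t),\qquad \|p[x]_l\|\le t,\qquad\|p[x]_{l+m}\|\le t\qquad(l\in\{i,j\}).$$

*Then*

$$\|x_{i+e+m}+x_{j+e+m}\|\le\|x_{i+e}+x_{j+e}\|+6t/\kappa .$$

**Proof:** Both

$$\mu:=(1-\kappa)p+\kappa z^e\qquad\text{and}\qquad\nu:=(1+\kappa)p-\kappa z^e$$

are probability polynomials. Thus $\mu[x]_i$ and $\nu[x]_j$ lie in $C$, and

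$$\mu[x]_i-\nu[x]_j=\kappa(x_{i+e}+x_{j+e})+(1-\kappa)p[x]_i-(1+\kappa)p[x]_j .$$

The last two terms together have norm at most $2t$. The same is true with $i+m,j+m$ in place of $i,j$.

For $l\in\{i,j\}$ and $0\le k<k'\le s$, the mapping $T^m$ reduces the distance between $x_{l+k}$ and $x_{l+k'}$ by at most $D_{l+k}-D_{l+k+m}\le\gamma_s(t)$. By Lemma 2.2,

$$\|T^m(\mu[x]_i)-\mu[x]_{i+m}\|\le t,\qquad\|T^m(\nu[x]_j)-\nu[x]_{j+m}\|\le t .$$

Therefore

$$\begin{aligned}\kappa\|x_{i+e+m}+x_{j+e+m}\|&\le\|\mu[x]_{i+m}-\nu[x]_{j+m}\|+2t\\&\le\|\mu[x]_i-\nu[x]_j\|+4t\\&\le\kappa\|x_{i+e}+x_{j+e}\|+6t .\qquad\square\end{aligned}$$

**Lemma 2.4.** *Let $C$ be convex, $T:C\to C$ nonexpansive, and $(x_n)$ a bounded orbit. Suppose that for each $t>0$ some probability polynomial $p$ satisfies $\limsup\|p[x]_n\|\le t$. Then $\|Ty\|\le\|y\|$ for all $y\in C$.*

**Proof:** After rescaling, the orbit lies in the unit ball. Fix $t$ and $p$, and put $s:=\deg p$ and $w_n:=p[x]_n\in C$. Since $(D_n)$ converges, Lemma 2.2 gives $Tw_n-w_{n+1}\to0$. Letting $n\to\infty$ in $\|Ty\|\le\|y-w_n\|+\|Tw_n\|$ yields $\|Ty\|\le\|y\|+2t$. □

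**Notation:** Let $E\subset\mathbb T$ be finite, nonempty and closed under conjugation. Put $q(z):=\prod_{\zeta\in E}(z-\zeta)$ and $r:=\deg q$. Let $\rho_k$ be the remainder of $z^k$ modulo $q$. Then $k\mapsto\rho_k[x]_n$ is the solution of the recurrence $q[a]=0$ with initial values $x_n,\dots,x_{n+r-1}$. For $E=\{1\}$ it equals $x_n$, and for $E=\{-1\}$ it equals $(-1)^kx_n$.

We attach the following data to $E$.

- We have $\rho_k=\sum_{\zeta\in E}\zeta^k\ell_\zeta$, where the $\ell_\zeta$ are the Lagrange polynomials of $E$. So $|\rho_k|\le L:=\sum_\zeta|\ell_\zeta|$.
- The set of all $\rho_k$ is totally bounded. For $\tau>0$ fix an integer $K(\tau)\ge1$ such that each $k$ admits a $k'\le K(\tau)$ with $|\rho_k-\rho_{k'}|\le\tau$. If $E$ consists of $N$-th roots of unity, one can take $K(\tau)=N$.
- If $1\notin E$, choose for each $\zeta\in E$ an integer $k_\zeta\ge1$ with $\operatorname{Re}\zeta^{k_\zeta}\le0$. Normalize
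$$\prod_{\zeta\in E}\big(1-2\operatorname{Re}(\zeta^{k_\zeta})z^{k_\zeta}+z^{2k_\zeta}\big)$$
to a probability polynomial $p$. Then $p_0>0$, and $q$ divides $p$ because $p$ vanishes on $E$. Put $M:=|p/q|$.

We write $F^{(J)}$ for the $J$-th iterate of $F:\mathbb N\to\mathbb N$, and we identify a natural number with the corresponding constant function.

**Theorem 2.5.** *Let $E$ and $q$ be as above, and let $T:C\to C$ satisfy one of the following:*

*(a) $T$ satisfies (W);*

*(b) $C$ is convex, $T$ is nonexpansive and $1\notin E$.*

*Let $x\in C$ with $\|x\|\le1$ and put $x_n:=T^nx$. Assume that $q[x]_n\to0$, and let $\varphi$ be such that*

$$\forall\sigma>0\ \forall f:\mathbb N\to\mathbb N\ \exists k\le\varphi(\sigma,f)\ \forall i\in[k;k+f(k)]\ \ (\|q[x]_i\|\le\sigma).$$

*Then there is a sequence $(a_n)$ with $q[a]=0$ and $\|x_n-a_n\|\to0$. Moreover,*

$$\forall\varepsilon\in(0,1]\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi\ \forall k\le g(n)\ \ \big(\|x_{n+k}-\rho_k[x]_n\|<\varepsilon\big),$$

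*where*

$$\begin{aligned}
\Phi&:=\max\{F^{(J)}(k):k\le\varphi(\sigma,F^{(J)})\},\qquad J:=\lceil(2s+1)/\beta\rceil,\\
F(n)&:=n+G(n)+s+\varphi\Big(\frac{\tau}{LG(n)},\,n+G(n)\Big),\\
G(n)&:=\max\{g(n),K\},\qquad K:=K(\tau),\qquad\tau:=\delta(\varepsilon/2)/4 .
\end{aligned}$$

*In case (a), $s:=0$, $\beta:=\tau$ and $\sigma:=\tau/(LK)$. In case (b), $s:=\deg p$, $t:=p_0\tau/6$, $\beta:=\gamma_s(t)$ and $\sigma:=\min\{\tau/(LK),t/M\}$.*

*If $C$ is closed and $T$ is continuous, then $(a_n)$ is itself an orbit of $T$.*

The bound depends only on $\eta,E,\varphi,\varepsilon$ and $g$. A rate of convergence $\alpha$ for $q[x]_n\to0$ provides $\varphi(\sigma,f):=\alpha(\sigma)$.

**Proof:** The sequence $(\|x_n\|)$ is nonincreasing. In case (a) this follows from (W) with $y=y'$. In case (b) we have $p[x]_n\to0$ and $\|p[x]_n-x_n\|\le s\|x_1-x_0\|$, so the orbit is bounded and Lemma 2.4 applies. In both cases

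$$\Theta_n:=\|x_n\|+D_n\in[0,2s+1]$$

is a sum of nonincreasing sequences, with $D_n=0$ in case (a).

Write $z^k=Q_kq+\rho_k$. Then $Q_0=0$ and $Q_{k+1}=zQ_k+c_k$, where $c_k$ is the coefficient of $z^{r-1}$ in $\rho_k$. Hence $|Q_k|\le Lk$, and for all $n,k$

$$\|x_{n+k}-\rho_k[x]_n\|\le Lk\max_{i\in[n;n+k]}\|q[x]_i\| .\tag{1}$$

Choose $n_0\le\varphi(\sigma,F^{(J)})$ with $\|q[x]_i\|\le\sigma$ on $[n_0;n_0+F^{(J)}(n_0)]$. The numbers $F^{(l)}(n_0)$ increase with $l$, and $J\beta\ge2s+1$. So for some $l<J$ the number $n:=F^{(l)}(n_0)\le\Phi$ satisfies

$$\Theta_n-\Theta_{F(n)}\le\beta\le\tau\qquad\text{and}\qquad\|q[x]_i\|\le\sigma\quad(i\in[n;F(n)]).\tag{2}$$

Write $G:=G(n)$. Using $\varphi$ once more, we find $m\le\varphi(\tau/(LG),n+G)$ with

$$\|q[x]_i\|\le\frac\tau{LG}\qquad(i\in[n+m;n+m+G]).\tag{3}$$

Note that $n+G+s+m\le F(n)$. We claim that

$$\|x_{i+m}+x_{j+m}\|\le\|x_i+x_j\|+\tau\qquad(i,j\in[n;n+G]).\tag{4}$$

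In case (a) this follows from (W). In case (b), (2) gives $\|p[x]_l\|\le M\sigma\le t$ for $l\in[n;n+G+m]$. It also gives $D_l-D_{l+s+m}\le\gamma_s(t)$ for $l\in[n;n+G]$. So (4) follows from Lemma 2.3 with $e=0$ and $\kappa=p_0$.

Now let $k\le g(n)$. Choose $k'\le K$ with $|\rho_k-\rho_{k'}|\le\tau$, and put $i:=n+k'$ and $j:=n+k$. By (3) and (1), applied at $n+m$,

$$\|x_{i+m}-x_{j+m}\|\le\tau+\|(\rho_{k'}-\rho_k)[x]_{n+m}\|+\tau\le3\tau .$$

Let $d:=\|x_n\|$. Then $\|x_i\|,\|x_j\|\le d$, and $\|x_{i+m}\|\ge d-\tau$ by (2). Hence (4) yields

$$\|x_i+x_j\|\ge2\|x_{i+m}\|-3\tau-\tau\ge2d-6\tau>2d-2\delta(\varepsilon/2).$$

By Lemma 2.1, $\|x_i-x_j\|<\varepsilon/2$. Also $\|x_i-\rho_{k'}[x]_n\|\le LK\sigma\le\tau$ by (1) and (2). Thus

$$\|x_{n+k}-\rho_k[x]_n\|<\varepsilon/2+2\tau<\varepsilon ,$$

which proves the metastability statement.

Since $g$ is arbitrary, for each $\varepsilon$ some $n$ satisfies this inequality for all $k$. Otherwise we could let $g(n)$ be a violating $k$ for each $n$. As $q(0)\ne0$, the recurrence can be solved backwards. So there is a solution $a^\varepsilon$ of $q[a^\varepsilon]=0$ with $\limsup_n\|x_n-a^\varepsilon_n\|\le\varepsilon$.

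By Dirichlet's approximation theorem there are $k_l\to\infty$ with $\zeta^{k_l}\to1$ for all $\zeta\in E$. Every solution $a$ therefore satisfies $a_{n+k_l}\to a_n$ for each $n$, whence $\sup\|a_n\|=\limsup\|a_n\|$. It follows that $\sup_n\|a^\varepsilon_n-a^{\varepsilon'}_n\|\le\varepsilon+\varepsilon'$. The uniform limit $a$ of the $a^\varepsilon$ as $\varepsilon\to0$ is the required solution. Finally $a_n=\lim_lx_{n+k_l}$, which gives the last assertion. □

**Remark 2.6.** For $E=\{-1\}$ the qualitative part of case (b) does not need convexity, and the argument of [3] applies after a change of signs. Indeed, let $T$ be nonexpansive and $x_{n+1}+x_n\to0$. Then $\|x_{n+1}-x_n\|$ decreases to some $2d$, and $\|x_n\|\to d$. For odd $k$,

$$\|x_n-x_{n+k}\|\ge\lim_m\|x_m-x_{m+k}\|=2d .$$

By uniform convexity, $((-1)^nx_n)$ is a Cauchy sequence. If $T$ is odd, then $(-T)^n=(-1)^nT^n$, so this statement applied to $-T$ is the theorem of [3].

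We turn to infinite sets of frequencies. Give the complexification $X_{\mathbb C}$ the norm defined by

$$\|u+iv\|^2:=\frac1\pi\int_0^{2\pi}\|u\cos\theta+v\sin\theta\|^2\,d\theta .$$

It extends the norm of $X$. It is uniformly convex, because $L^2$-spaces with values in a uniformly convex space are uniformly convex [8].

For a bounded sequence $(x_n)$, extended by 0 to negative indices, the notation $\chi[x]_n$ makes sense for every $\chi=\sum_{k\in\mathbb Z}\chi_kz^k\in C^\infty(\mathbb T)$. Given a closed set $E\subseteq\mathbb T$, we call $(x_n)$ *$E$-regular* if $\chi[x]_n\to0$ as $n\to\infty$ for every such $\chi$ that vanishes on a neighborhood of $E$. For finite $E$, the condition $q[x]_n\to0$ implies $E$-regularity, since $\chi=(\chi/q)q$. In particular, bounded asymptotically regular sequences are $\{1\}$-regular.

**Theorem 2.7.** *Let $E\subset\mathbb T$ be closed and countable, and let $T:C\to C$ satisfy (a) or (b) of Theorem 2.5. If an orbit $(x_n)$ of $T$ is bounded and $E$-regular, then $\|x_n-a_n\|\to0$ for an almost periodic sequence $(a_n)$. In particular, the orbit is relatively compact.*

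**Proof:** We may assume that the orbit lies in the unit ball.

*Step 1.* The norms $\|x_n\|$ decrease to some $d$, and for every $\tau\in(0,1]$ there is an $n_0$ with

$$\|x_{i+m}+x_{j+m}\|\le\|x_i+x_j\|+\tau\qquad(i,j\ge n_0,\ m\in\mathbb N).\tag{5}$$

In case (a) this is clear. In case (b), take a nonzero smooth function $\xi\ge0$ on $\mathbb T$ with $\xi(\bar z)=\xi(z)$, supported in a sufficiently short arc around 1. Its convolution square vanishes near $E$ and has Fourier coefficients $\xi_k^2\ge0$. After normalization we obtain a function $\chi$ with

$$\chi_k\ge0,\qquad\sum_k\chi_k=1,\qquad\kappa:=\chi_0>0,\qquad\chi[x]_n\to0 .$$

For $e\in\mathbb N$ let $\theta_e:=\sum_{|k|>e}\chi_k$. The probability polynomial

$$p:=(1-\theta_e)^{-1}\sum_{|k|\le e}\chi_kz^{k+e}$$

satisfies $p_e\ge\kappa$ and $\limsup_n\|p[x]_n\|\le\theta_e/(1-\theta_e)$. Since $\theta_e\to0$, Lemma 2.4 shows that the norms are nonincreasing. Now fix $e$ with $\theta_e/(1-\theta_e)<t:=\kappa\tau/6$, and let $s:=2e$. As $(D_n)$ converges, the hypotheses of Lemma 2.3 hold for all large $i,j$ and all $m$. This gives (5).

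*Step 2.* For every $\tau>0$ there is a $K$ such that each $k\in\mathbb N$ admits a $k'\in[0;K]$ with

$$\liminf_m\|x_{m+k}-x_{m+k'}\|<\tau .\tag{6}$$

This step is linear and follows the classical argument, cf. [16, 17]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. On the bounded sequences $y:\mathbb Z\to X_{\mathbb C}$ define a seminorm by

$$\|y\|_*^2:=\lim_{N\to\mathcal U}\frac1N\sum_{n=0}^{N-1}\|y_n\|^2 .$$

The associated Banach space embeds isometrically in an ultrapower of $\ell^2(X_{\mathbb C})$. It is therefore uniformly convex, and hence reflexive. The shift $S$ acts on it as an invertible isometry. Let $\bar x$ be the class of $(x_n)$, and let $Y$ be the closed span of $\{S^k\bar x:k\in\mathbb Z\}$. By $E$-regularity, $\chi(S)=0$ on $Y$ whenever $\chi$ is smooth and vanishes near $E$.

Let $Y_0\subseteq Y$ be the closed span of the eigenvectors of $S$ in $Y$, and suppose $Y_0\ne Y$. The operator $\hat S$ induced on $Y/Y_0$ is an invertible isometry. For $\zeta\in\mathbb T\setminus E$, choose a smooth $\xi$ that equals $1/(\zeta-z)$ near $E$. Then $\xi(\hat S)$ inverts $\zeta-\hat S$. So the spectrum of $\hat S$ is a nonempty compact subset of $E$, and it has an isolated point $\zeta$.

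By Gelfand's theorem, an isolated spectral point of an invertible isometry is an eigenvalue. Let $y+Y_0\neq Y_0$ be an eigenvector for $\zeta$. The averages $\frac1N\sum_{k=0}^{N-1}\zeta^{-k}S^ky$ all lie in $y+Y_0$. By the mean ergodic theorem in the reflexive space $Y$, they converge to an element of $Y_0$. This is a contradiction.

Thus $Y=Y_0$, and so $\{S^k\bar x:k\in\mathbb N\}$ is totally bounded. Since $\|S^k\bar x-S^{k'}\bar x\|_*<\tau$ implies (6), the claim follows.

*Step 3.* Let $\varepsilon\in(0,1]$ and $\tau:=\delta(\varepsilon)/4$. Choose $n_0$ as in Step 1 with $\|x_{n_0}\|\le d+\tau$, and $K$ as in Step 2. Let $k,k'$ satisfy (6) and let $n\ge n_0$. Pick $m$ with $\|x_{n+k+m}-x_{n+k'+m}\|<\tau$. By (5),

$$\|x_{n+k}+x_{n+k'}\|\ge2d-2\tau\ge2\|x_{n_0}\|-4\tau .$$

Lemma 2.1 gives $\|x_{n+k}-x_{n+k'}\|<\varepsilon$. Hence the translates $(x_{n+l})_{n\in\mathbb N}$ with $l\le n_0+K$ form an $\varepsilon$-net for all translates in $\ell^\infty(\mathbb N;X)$.

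By Fréchet's criterion, a sequence whose translates are relatively compact in $\ell^\infty(\mathbb N;X)$ is the sum of an almost periodic sequence and a null sequence (see [2, Section 4.7], applied to the piecewise linear interpolant). □

Next we apply both theorems to averaged iterations with a general linear part. For $\lambda\in(0,1)$ and $\sigma\in(0,1]$ put $\omega(\sigma):=\lambda(1-\lambda)\delta(\sigma)$. If $\|u\|,\|v\|\le d\le1$ and $w=(1-\lambda)u+\lambda v$, then

$$\|w\|\ge d-\omega(\sigma)\ \Longrightarrow\ \|w-u\|<\sigma .\tag{7}$$

Indeed, $\|w-u\|\ge\sigma$ implies $\|u-v\|\ge\sigma$. Lemma 2.1 and convexity of the norm then give $\|w\|\le d-2\min\{\lambda,1-\lambda\}\delta(\sigma)<d-\omega(\sigma)$.

We write $\operatorname{sp}(R)$ for the spectrum of the complexification of a linear operator $R$. The setting of [14, Theorem 2.5] falls under case (a) below with $R=I$.

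**Corollary 2.8.** *Let $R$ be a linear operator on $X$ with $\|R\|\le1$ such that $E:=\operatorname{sp}(R)\cap\mathbb T$ is countable. Let $C$ be closed and convex, $U:C\to X$ and $\lambda\in(0,1)$. Suppose that $T:=(1-\lambda)R+\lambda U$ maps $C$ into itself and that one of the following holds:*

*(a) $U$ satisfies (W);*

*(b) $U$ is nonexpansive and $1\notin E$.*

*In case (b), $T$ has a unique fixed point $c$. In case (a), put $c:=0$. Then every orbit of $T$ is relatively compact, and for each $x\in C$ there is a $v\in X$ with*

$$\|T^nx-c-R^nv\|\to0 .$$

*If in addition $E$ is finite and nonempty, $q(R)=0$ and $\|x-c\|\le1$, then the rate of Theorem 2.5 holds for $(T^nx-c)$ with*

$$\varphi(\sigma,f):=\hat f^{(\lceil1/\omega(\sigma')\rceil)}(0),\qquad\hat f(k):=k+f(k)+r,\qquad\sigma':=\min\Big\{1,\frac\sigma{r|q|}\Big\}.$$

**Proof:** In case (b), choose $\sigma\in(0,1]$ with $\|w-Rw\|\ge2\sigma$ for all unit vectors $w$. For distinct $y,y'\in C$ let

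$$w:=\frac{y-y'}{\|y-y'\|},\qquad w':=\frac{Ty-Ty'}{\|y-y'\|}.$$

If $\|w-w'\|\le\omega(\sigma)$, then (7) gives $\|w'-Rw\|<\sigma$. This would imply $\|w-Rw\|<2\sigma$, which is impossible. Hence

$$\|(I-T)y-(I-T)y'\|\ge\omega(\sigma)\|y-y'\| .$$

So $T$ has at most one fixed point. Its orbits are bounded, because $I-T$ is bounded along each of them. A nonexpansive selfmapping of a closed convex subset of $X$ with a bounded orbit has a fixed point [11], so $c$ exists. Replacing $C$ by $C-c$ and $U$ by $U(\cdot+c)-Uc$, we may assume that $c=0$ and $U0=0$.

In both cases we now have $\|Uy\|\le\|y\|$, and $T$ satisfies the corresponding hypothesis of Theorem 2.5. After rescaling, $\|x\|\le1$. The norms of $x_n:=T^nx$ are nonincreasing, so (7) yields

$$\Delta_n:=x_{n+1}-Rx_n\to0 .$$

Let $\chi\in C^\infty(\mathbb T)$ vanish near $E$. The function $\chi(z)(z-R)^{-1}$, extended by 0 on $E$, is smooth on $\mathbb T$. Its Fourier coefficients $\Gamma_k$ are absolutely summable in operator norm and satisfy $\chi_kI=\Gamma_{k-1}-\Gamma_kR$. Therefore

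$$\chi[x]_n=\sum_{k\in\mathbb Z}\Gamma_k\Delta_{n+k}\to0 .$$

So the orbit is $E$-regular, and Theorem 2.7 provides an almost periodic $(a_n)$ with $x_n-a_n\to0$. The sequence $(a_{n+1}-Ra_n)$ is almost periodic and tends to 0, so it vanishes. Take $v:=a_0$.

For the last statement, some iterate $k\le\varphi(\sigma,f)$ of $\hat f$ at 0 satisfies $\|x_k\|-\|x_{\hat f(k)}\|\le\omega(\sigma')$. By (7), $\|\Delta_i\|<\sigma'$ for $k\le i<\hat f(k)$. Hence $\|x_{i+l}-R^lx_i\|\le r\sigma'$ for $i\in[k;k+f(k)]$ and $l\le r$. Since $q(R)=0$, we get $\|q[x]_i\|\le|q|r\sigma'\le\sigma$ for these $i$. □

**Remark 2.9.** Neither restriction on $E$ in Theorem 2.7 can be relaxed, even in Hilbert space. Let $E\subseteq\mathbb T$ be any closed set that is invariant under conjugation.

If $1\in E$, the bounded asymptotically regular orbit from [10] is $E$-regular. It is not asymptotic to an almost periodic sequence, since that sequence would have to be constant. So case (b) fails without the condition $1\notin E$.

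If $E$ is uncountable, it carries a probability measure $\mu$ without atoms. Multiplication by $z$ on $L^2(\mu)$, regarded as a real space, is a linear isometry. Its orbits are $E$-regular by the computation in the last proof. By Wiener's lemma, the orbit of the constant function 1 is not relatively compact. So both cases fail without countability.

Alternating projections between two closed convex sets need not converge strongly [12]. They do if one set is the reflection of the other in the origin.

**Corollary 2.10.** *Let $A$ be any nonempty closed convex subset of a Hilbert space, with metric projection $P_A$. Then $((P_{-A}P_A)^nx)$ converges strongly for every $x$.*

**Proof:** Apply Corollary 2.8(b) with $R=-I$, $\lambda=\frac12$ and the nonexpansive mapping $U=I-2P_A$. Then $T=-P_A$ and $T^2=P_{-A}P_A$. □

Finally we return to the convergence of $(T^nx)$ itself. By Remark 2.6, the iterates of $-T$ can be controlled without oddness. A condition on norms alone suffices to transfer this control to $T$.

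**Theorem 2.11.** *Let $C=-C$, and let $T:C\to C$ be nonexpansive with $\|Ty\|\le\|y\|$ for all $y\in C$. Put $V:=-T$ and assume*

$$(R):\quad\forall y\in C\ \ (\|V^{k+1}y+V^ky\|\to0).$$

*(i) If $h(y):=\lim_n\|T^ny\|$ is an even function on $C$, then $(T^nx)$ converges strongly for every $x\in C$.*

*(ii) Suppose that $\|T^n(-y)\|=\|T^ny\|$ for all $n$ and all $y\in C$. Let $\psi$ be such that, for all $y\in C$ with $\|y\|\le1$,*

$$\forall\sigma\in(0,1]\ \forall l\in\mathbb N\ \exists k\le\psi(\sigma,l)\ \forall i\in[k;k+l]\ \ (\|V^{i+1}y+V^iy\|\le\sigma).$$

*Then for all $x\in C$ with $\|x\|\le1$, all $\varepsilon\in(0,1]$ and all $g:\mathbb N\to\mathbb N$,*

$$\exists n\le H^{(\lceil1/\tau\rceil)}(0)\ \forall i,j\in[n;n+g(n)]\ \ (\|T^ix-T^jx\|<\varepsilon),$$

*where*

$$\tau:=\frac{\delta(\varepsilon/4)}2,\qquad B(n):=\psi\Big(\frac\tau{g(n)+1},1\Big)+2,\qquad H(n):=n+\psi\Big(\frac\tau{B(n)},B(n)\Big).$$

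**Proof:** Let $\varepsilon\in(0,1]$ and $\tau:=\delta(\varepsilon/4)/2$. Let $N\in\mathbb N$ and $y\in C$ with $\|y\|\le1$, and write $y_i:=V^iy$. Suppose that an odd number $k$ and a number $m$ satisfy

$$\|y_k+y_{k-1}\|\le\frac\tau{N+1},\qquad\|y_{i+1}+y_i\|\le\frac\tau k\quad(m\le i<m+k),\tag{8}$$

$$\|y_m\|\ge\|y\|-\tau .\tag{9}$$

As $k$ is odd, (8) gives $\|y_{m+k}+y_m\|\le\tau$. Since $V$ is nonexpansive,

$$\|y-y_k\|\ge\|y_m-y_{m+k}\|\ge2\|y_m\|-\tau\ge2\|y\|-3\tau .$$

Put $w:=-y_k=Ty_{k-1}$. Then $\|w\|\le\|y\|$, so Lemma 2.1 gives $\|y-w\|<\varepsilon/4$. Moreover $\|Tw-w\|\le\|Ty_{k-1}-y_{k-1}\|\le\tau/(N+1)$. For $i\le N$ it follows that

$$\|T^iy-w\|\le\|y-w\|+i\|Tw-w\|<\varepsilon/2 ,$$

and so

$$\|T^iy-T^jy\|<\varepsilon\qquad(i,j\le N).\tag{10}$$

(i) We may assume $\|x\|\le1$. Choose $n$ such that $y:=T^nx$ satisfies $\|y\|\le h(x)+\tau$. Since $h$ is even and $h\circ T=h$, we also have $h\circ V=h$. Thus $\|y_m\|\ge h(y_m)=h(x)$, and (9) holds for every $m$. By (R), the conditions (8) can be met for every $N$. Hence (10) holds for all $i,j$, and $(T^nx)$ is a Cauchy sequence.

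(ii) For $m\ge1$ the hypothesis gives $\|T^lV^my\|=\|T^{l+1}V^{m-1}y\|$. Therefore $\|V^my\|=\|T^my\|$ for all $m$. Some iterate $n\le H^{(\lceil1/\tau\rceil)}(0)$ of $H$ at 0 satisfies $\|T^nx\|-\|T^{H(n)}x\|\le\tau$. Let $y:=T^nx$ and $N:=g(n)$.

One of any two consecutive indices is even. So the property of $\psi$ yields an odd $k\le B(n)$ that satisfies the first condition in (8). It then yields an $m\le H(n)-n$ that satisfies the second. Finally $\|y_m\|=\|T^{n+m}x\|\ge\|y\|-\tau$, which is (9). Now (10) is the claim. □

**Remark 2.12.** If $T$ is odd, then (R) is ordinary asymptotic regularity, and the evenness hypotheses in (i) and (ii) hold. These hypotheses do not imply (W), as the mapping $T(u,v)=(0,|u|/2)$ of the Euclidean plane shows.

Condition (R) is automatic if $T=(1-\lambda)I+\lambda U$ with $\lambda\in(0,1)$, $U$ nonexpansive and $U0=0$. Indeed, $\|V^{i+1}y\|=\|TV^iy\|$ is nonincreasing in $i$, so (7) gives (R) together with

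$$\psi(\sigma,l):=(l+1)\lceil1/\omega(\sigma)\rceil .$$

For such mappings the rate in (ii) depends only on $\eta,\lambda,\varepsilon$ and $g$. If, moreover, $C=-C$ is closed and 0 is the only fixed point of $T$, then the condition in (i) is also necessary: all orbits converge strongly if and only if $h$ is even.
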